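# Short Proofs Force Linearity: A Converse to Carathéodory's Theorem for Reliable Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate for a prediction is a subset of the training data that leaves the classifiers in a class $\mathcal H$ no choice about the label of the test point. Blum, Hanneke, Pabbaraju and Saless showed that certificates have bounded size exactly when $\mathcal H$ has finite hollow star number. Linear classifiers qualify, by Carathéodory's theorem. We ask which other parametric models qualify, and prove a converse.

Let $\mathcal H$ be any class on $\mathbb R^n$ defined from $q$ real parameters by arithmetic, comparisons, exponentials and restricted analytic functions, and suppose that its certificates are bounded. Then around a dense set of hypotheses, and near almost every point of their decision boundaries, $\mathcal H$ is either a family of linear classifiers with at most $q$ free weights in some feature space, or a family that sees only two features of the input. Both alternatives occur, and both give local certificates of size at most $q$.

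For classes closed under affine maps of $\mathbb R^n$ with $n\ge3$, such as fully connected neural networks, the conclusions are global. Every decision boundary is piecewise algebraic, of a degree $k$ with $\binom{n+k}{k}\le q+1$. If $q<n(n+3)/2$, then up to null sets every nonconstant hypothesis is a halfspace, and this threshold is sharp.

## 1 Introduction

One way to justify a prediction is to show the user some training examples that logically imply it. Blum, Hanneke, Pabbaraju and Saless [BHPS25] developed this idea into a theory of explanations. Their guiding example is the class of halfspaces in $\mathbb R^n$, where Carathéodory's theorem cuts any such justification down to $n+1$ examples. For a general class they proved that the worst-case length is governed by the hollow star number $s_0$ of [BHMZ20].

This leaves open how far the approach reaches. Someone who wants short proofs has to choose a model with $s_0<\infty$, and would like to know what the choices are. The obvious candidates are linear classifiers over fixed features. These can be well disguised, since both the features and the parametrization of the weights may be nonlinear. Is there any other source of short proofs?

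We show that, locally, there is exactly one, and it is confined to two-dimensional inputs. Everywhere else, a finite bound on certificate size, however large, allows us to reconstruct a feature map and a system of linear weights.

### 1.1 Main Contributions

Our results concern *tame* classes (Definition 2.2). These include all semialgebraic models, and neural networks with ReLU, sigmoid, tanh or softmax units. We assume no smoothness, compactness or identifiability.

1. **A structure theorem.** A tame class with bounded certificates is, generically and locally, either linear in a feature space or dependent on only two features of the input (Theorem 4.2). The number of linear weights is at most the number of original parameters.
2. **A matching converse.** Both kinds of local family have short certificates, and the second kind need not be linear (Proposition 3.9 and Remark 3.10).
3. **A global classification.** Suppose also that the class is invariant under affine maps of $\mathbb R^n$, $n\ge3$. Then all its boundaries are piecewise algebraic. Below $n(n+3)/2$ parameters, halfspaces are the only nonconstant possibility (Theorem 5.2).
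4. **Neural networks.** It follows that a fully connected network on $\mathbb R^n$, $n\ge3$, has unbounded certificates as soon as it can express one non-algebraic boundary. The same holds for a ReLU network as soon as it can express something other than a halfspace or a constant (Corollary 5.4).

### 1.2 Context and Related Work

The hollow star number and its variants control proper learning, both in the PAC model [BHMZ20] and with limited communication [KLMY19]. It is known to be finite for halfspaces, and for intersection-closed and extremal classes of finite VC dimension [BHMZ20]. Topological Helly theorems supply further sufficient conditions [GPP+13]. To our knowledge, no necessary structural condition for parametric models was known. Dvoretzky's converse to Helly's theorem [Dvo55] recovers convexity from the exact Helly number $n+1$. Here we assume only that the Helly number is finite, and the linear structure itself has to be found.

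Several of our tools are classical. The voting operation of Lemma 3.4 is a form of the projection of [BHMZ20], and of the near-unanimity operations of Baker and Pixley [BP75]. Lemma 3.8 is a form of Cartan's axiom of planes [Car28] combined with Weyl's criterion for projective flatness [Wey21]. We prove it using Thomas's connection [BEG94]. The two-dimensional exception consists of the unisolvent families of approximation theory [Mot49], and the role of dimension recalls Mairhuber's theorem and its nonlinear version [Mai56, Bra72].

Definability is an established way to treat many architectures at once [KCS+26]. Our Lemma 4.1 parallels a result of Walsberg on definable metric spaces [Wal15].

## 2 Preliminaries

### 2.1 Notation

Hypotheses map $\mathbb R^n$ to $\{-1,+1\}$, and $\operatorname{sign}(0)=+1$. Let $\rho(h,h')$ be the standard Gaussian measure of $\{h\ne h'\}$. Topological statements about hypotheses refer to $\rho$, with hypotheses at distance zero identified. The closure $\overline{\mathcal H}$ is compact when $\mathcal H$ has finite VC dimension [Dud78].

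The *decision boundary* of $h$ is the set of points in every neighborhood of which both labels occupy positive measure. "Almost every" boundary point refers to $(n-1)$-dimensional measure.

Analytic means real analytic. We often use that a nonzero analytic function on a connected open set has a null, nowhere dense zero set. We write $f\doteq f'$ if $f$ and $f'$ differ by a positive analytic factor.

### 2.2 Formal Setting

**Definition 2.1 (Certificates and Hollow Stars [BHPS25, BHMZ20]).** A labeled sample $S$ is a *$b$-robust certificate* for $(x,y)$ if some $h\in\mathcal H$ makes at most $b$ mistakes on $S$, and every such $h$ has $h(x)=y$. The *hollow star number* $s_0$ is the supremum of the sizes of finite samples that are unrealizable by $\mathcal H$ although all their proper subsets are realizable.

For $b=0$, the worst-case size of the smallest certificate inside a data set is $s_0-1$. For general $b$ it is at least $(b+1)(s_0-1)$ [BHPS25, Claim 3.6 and Theorem 3.7]. We say that $\mathcal H$ has *bounded certificates* if $s_0<\infty$.

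**Definition 2.2 (Tame Class).** A class $\mathcal H=\{h_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^q$ is *tame with $q$ parameters* if $\Theta$ and $\{(\theta,x):h_\theta(x)=+1\}$ are definable in $\mathbb R_{\mathrm{an},\exp}$. This means that they are described by first-order formulas built from real constants, arithmetic, comparisons, $\exp$, and analytic functions restricted to compact boxes.

We use the following standard facts [vdD98, vdDM94].

- Any finite collection of definable sets is compatible with a decomposition into finitely many analytic cells.
- Definable equivalence relations have definable sets of representatives.
- Dimension is additive along fibers, and $\dim(\overline A\setminus A)<\dim A$.
- A closed definable set of codimension at least two does not disconnect a connected open set.

Tame classes have finite VC dimension [Las92].

**Definition 2.3 (Chart and Patch).** A *chart* of $\mathcal H$ is a subfamily $(h_\theta)_{\theta\in U}$, with $U\subseteq\mathbb R^r$ open, such that $\theta\mapsto h_\theta$ is a homeomorphism onto an open subset of $\mathcal H$.

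Write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$, possibly after permuting and reflecting coordinates. A *patch* of the chart is an analytic function $g:U'\times W\to I$, where $U'\subseteq U$ and $W\subseteq\mathbb R^{n-1}$ are open balls and $I$ is an open interval, such that
$$h_\theta(u,t)=\operatorname{sign}\big(g(\theta,u)-t\big)$$
on $U'\times W\times I$, off the graph of $g$. The points of this graph are *patch points*.

Thus a chart lists all hypotheses near a given one, and a patch describes how one piece of their boundary moves.

**Definition 2.4 (Linear and Planar).** A patch is *linear* at a patch point if, near that point,
$$g(\theta,u)-t\ \doteq\ \phi_0(x)+\sum_{i=1}^p w_i(\theta)\,\phi_i(x),$$
where the $\phi_i$ are analytic and $w$ is an analytic submersion to $\mathbb R^p$. In particular $p\le r$, and the weights fill an open set. The patch is *planar* at the point if $g(\theta,u)-t\doteq F(\theta,\pi(x))$ nearby, where $F$ is analytic and $\pi$ is an analytic submersion to $\mathbb R^2$.

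## 3 Linearity Along One Piece of the Boundary

What does a bound on certificate size say about a single moving piece of boundary? Two examples show what to expect.

**Example 3.1 (Balls).** The ball with center $a$ and radius $R$ is given by the sign of
$$-|x|^2+\langle 2a,x\rangle+(R^2-|a|^2).$$
In the weights $(2a,R^2-|a|^2)$, every labeled example is a halfspace. If the empty ball is included, Helly's theorem gives $s_0\le n+2$.

**Example 3.2 (Unit Balls).** Now fix $R=1$ and $n=3$. Two nearby examples with opposite labels essentially force the sphere through a given point. Once it is pinned at two points, its center can only move along a circle. A further example, placed where the moving sphere is momentarily at rest, rules out a very short arc of this circle, and the arc can be put anywhere. Ruling out a long arc in this way takes arbitrarily many examples, none of them redundant.

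We call the situation in Example 3.2 a *fold*, and make it precise in Lemma 3.5. The main work of this section is to show that a model without folds is linear or planar.

**Theorem 3.3 (Patches Are Linear or Planar).** *Let $\mathcal H$ be tame with bounded certificates, and let $g$ be a patch of a chart of $\mathcal H$. For every $\theta$ outside a nowhere dense set, and almost every $u$, the patch is linear or planar at $(\theta,u,g(\theta,u))$.*

### 3.1 Bounded Certificates Rule Out Folds

Throughout, $\mathcal H$ is tame with $s_0<\infty$, and $N=\max(s_0+1,3)$.

**Lemma 3.4 (Votes).** *For any $h_1,\dots,h_N\in\mathcal H$ there is $h\in\overline{\mathcal H}$, called their vote, such that for almost every $x$, if at least $N-1$ of the labels $h_j(x)$ equal $y$, then $h(x)=y$. If $h_\theta$ lies in a chart and all the $h_j$ are close enough to it, then $h=h_{\theta'}$ with $\theta'$ as close to $\theta$ as we wish.*

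*Proof.* Give each point at which $N-1$ of the $h_j$ agree their common label. Any $s_0$ of these labeled points exclude at most $s_0<N$ of the $h_j$, so they are realizable. Hence every finite set of them is realizable. Applying this to an $\varepsilon$-net [HW87] for the error sets of $\mathcal H$ gives a hypothesis that violates the requirement on measure at most $\varepsilon$. Let $h$ be a limit point as $\varepsilon\to0$.

For the last statement, note that $\rho(h,h_\theta)\le\sum_j\rho(h_j,h_\theta)$. The image of a compact neighborhood of $\theta$ is compact and contains a neighborhood of $h_\theta$ in $\mathcal H$. It therefore contains a neighborhood of $h_\theta$ in $\overline{\mathcal H}$. ∎

Next we discard the parameters that do not move the patch. Its *rank* is
$$p=\max_\theta\ \dim\operatorname{span}\{\nabla_\theta g(\theta,u):u\in W\}.$$
The maximum is attained outside a nowhere dense set. Near such a $\theta$, choose $u_1,\dots,u_p$ with independent gradients, and complete the functions $g(\cdot,u_i)$ to a coordinate system. Then $g$ does not depend on the other $r-p$ coordinates. We hold those fixed when choosing hypotheses, and ignore them when reading off a vote. So from now on $\theta\in\mathbb R^p$.

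Suppressing $\theta$, write
$$G(u)=\nabla_\theta g,\qquad Q(u,v)=D^2_\theta g\,[v,v],\qquad \mathcal T(u)=\mathbb R\,G(u)+\operatorname{im}D_uG(u).$$
By analyticity, the values of $G$ on any nonempty open subset of $W$ span $\mathbb R^p$. Call $u$ a *regular zero* of $v\in\mathbb R^p$ if $\langle G(\cdot),v\rangle$ vanishes at $u$ and its differential there does not.

**Lemma 3.5 (No Folds).** *Suppose that $G(u_1),\dots,G(u_{p-1})$ is a basis of $v^\perp$, and that $u_0$ is a regular zero of $v$. If $G(u_0)=\sum_i\lambda_iG(u_i)$, then $Q(u_0,v)=\sum_i\lambda_iQ(u_i,v)$.*

*Proof.* Near $\theta$, the equations $g(\cdot,u_i)=g(\theta,u_i)$ for $1\le i\le p-1$ define a curve $\theta(s)$ with $\theta(0)=\theta$ and $\dot\theta(0)=v$. Put $F(s,u)=g(\theta(s),u)$. Then
$$F_{ss}(0,u)=Q(u,v)+\langle G(u),\ddot\theta(0)\rangle,$$
and this vanishes at $u_1,\dots,u_{p-1}$. So we must show that $F_{ss}(0,u_0)=0$. Suppose it is positive. The negative case is symmetric.

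Since $u_0$ is a regular zero of $v$, there is a continuous path $u(s)$ with $u(0)=u_0$ and $F_s(s,u(s))=0$. Choose $\sigma>0$ so that $F_{ss}>0$ on $[-\sigma,\sigma]\times u([-\sigma,\sigma])$. Then each $s\in[-\sigma,\sigma]$ is the unique minimizer of $F(\cdot,u(s))$ on that interval.

Take distinct $s_1,\dots,s_N$ very close to $0$, and let $h_{\theta'}$ be the vote of the $h_{\theta(s_j)}$. By the definition of a vote and by continuity, for every $u$ the number $g(\theta',u)$ lies between the second smallest and the second largest of the numbers $F(s_j,u)$. At $u_1,\dots,u_{p-1}$ these numbers all coincide. Hence $\theta'=\theta(s')$ for some $|s'|\le\sigma$.

At $u=u(s')$, however, $g(\theta',u)$ is strictly less than $F(s_j,u)$ whenever $s_j\ne s'$. This holds for at least $N-1$ indices $j$, a contradiction. ∎

### 3.2 From No Folds to Linear Coordinates

We need three geometric lemmas. The first supplies points to which Lemma 3.5 applies. For $j\in\{1,2\}$, call a tuple $(u_1,\dots,u_{p-j})$ *good* if the $G(u_i)$ are independent and their span $\Lambda$ satisfies $\Lambda+\mathcal T(u_i)=\mathbb R^p$ for every $i$.

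**Lemma 3.6 (General Position).** *Fix $\theta$, and suppose that $\dim\mathcal T(u)>j$ for some $u$. Then the good tuples are open and dense in $W^{p-j}$. Given a good tuple, let $v_1,\dots,v_j$ be a basis of $\Lambda^\perp$. Under small perturbations of $\theta,v_1,\dots,v_j$, the $u_i$ can be moved analytically so that the tuple stays good and $\Lambda=\{v_1,\dots,v_j\}^\perp$. Each $u_i$ is a regular zero of every nonzero vector in $\Lambda^\perp$.*

*Proof.* Each requirement says that an analytic matrix has full rank, so it suffices to satisfy them one at a time. Independence is attainable because the values of $G$ span. For the $i$-th requirement, choose $u_i$ with $\dim\mathcal T(u_i)\ge j+1$, and use the other $p-j-1$ points to complete $\mathcal T(u_i)$ to $\mathbb R^p$.

The $i$-th requirement says that $u\mapsto(\langle G(u),v_l\rangle)_{l\le j}$ is a submersion at $u_i$. This gives regularity, and the implicit function theorem gives the perturbation. ∎

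The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 3.7.** *Let $A$ be an analytic map from a ball in $\mathbb R^m$ to $\mathbb R^m$, where $m\ge2$, and let $j\ge1$. Suppose that for each $z$, we have $D^{j+1}A(z)[e,\dots,e]\in\mathbb Re$ for a nonempty open set of vectors $e$. Then $A(z)=B(z)+c(z)z$, where $B$ is a polynomial map of degree at most $j$, and $c$ is a homogeneous scalar polynomial of degree $j$.*

**Lemma 3.8 (Axiom of Planes).** *Let $\nabla$ be an analytic torsion-free connection on a ball in $\mathbb R^p$, $p\ge3$, whose curvature satisfies $\operatorname{tr}R(\alpha,\beta)=0$. Suppose that at each point, $R(\beta,\alpha)\alpha\in\operatorname{span}(\alpha,\beta)$ for a nonempty open set of pairs $(\alpha,\beta)$. Then near each point there are analytic coordinates in which every totally geodesic hypersurface is locally a hyperplane.*

*Proof of Theorem 3.3.* If $p=0$, take $\phi_0=g-t$. Otherwise $G(u)\neq0$ for almost every $u$. Near such a point, say with $G_p\ne0$, the implicit function theorem gives
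$$g(\theta,u)-t\ \doteq\ \pm\big(\theta_p-\chi(\bar\theta,x)\big),\qquad\bar\theta=(\theta_1,\dots,\theta_{p-1}).\tag{1}$$
Call the level sets $\{\theta:g(\theta,u)=t\}$, where $G\neq0$, the *constraint surfaces*. If they are all hyperplanes in some coordinates, then in those coordinates $\chi$ is affine in $\bar\theta$, and the patch is linear. This settles $p=1$.

Let $p\ge2$. The direction of $G(u)$ is then nonconstant, so $\dim\mathcal T(u)\ge2$ for almost every $u$. There are two cases.

**Case 1: $\dim\mathcal T\ge3$ somewhere.** Then every $\theta^*$ outside a nowhere dense set has some $u$ with $\dim\mathcal T(u)\ge3$. We straighten the constraint surfaces near such a $\theta^*$.

By Lemma 3.6, choose $u_1,\dots,u_{p-1}$ so that both this tuple and $(u_1,\dots,u_{p-2})$ are good at $\theta^*$. Rotate coordinates so that $\Lambda^\perp$ is spanned by $v^*=(1,0)\in\mathbb R\times\mathbb R^{p-1}$ for the longer tuple, and by $v^*$ and $(0,e^*)$ for the shorter one.

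For $\theta$ near $\theta^*$ and $v=(1,z)$ near $v^*$, move the longer tuple so that the $G(u_i)$ span $v^\perp$. The equations $\langle G(u_i),(0,A)\rangle=Q(u_i,v)$ determine a vector $A=A_\theta(z)\in\mathbb R^{p-1}$, analytic in $(\theta,z)$. By Lemma 3.5,
$$Q(u,(1,z))=\big\langle G(u),(0,A_\theta(z))\big\rangle\quad\text{for every regular zero }u\text{ of }(1,z).\tag{2}$$

For $e$ near $e^*$, move the shorter tuple to points $\tilde u_i$ whose gradients span $\{(1,z),(0,e)\}^\perp$. These points are regular zeros of $(1,z+se)$ for every $s$. By (2), each function $s\mapsto\langle G(\tilde u_i),(0,A_\theta(z+se))\rangle$ is a quadratic polynomial. Hence $(0,D^3A_\theta(z)[e,e,e])$ lies in the span of $(1,z)$ and $(0,e)$, which means that $D^3A_\theta(z)[e,e,e]\in\mathbb Re$.

Lemma 3.7 with $j=2$ gives $A_\theta(z)=B(z)+c(z)z$. The coefficients are Taylor coefficients of $A_\theta$, so they are analytic in $\theta$. Let $\Gamma_\theta$ be the symmetric bilinear map with $\Gamma_\theta(v,v)=(-c(z),B(z))$ for $v=(1,z)$. This differs from $(0,A_\theta(z))$ by a multiple of $v$. So (2) yields
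$$Q(u,v)=\langle G(u),\Gamma_\theta(v,v)\rangle\qquad\text{whenever }v\perp G(u)\ne0,\tag{3}$$
at first for $(\theta,u,v)$ near $(\theta^*,u_1,v^*)$. Substituting $|G|^2v-\langle G,v\rangle G$ for $v$ turns (3) into an analytic identity on an open set. Therefore (3) holds for all $u$ and $v$, and all $\theta$ in a ball around $\theta^*$.

Adding $\ell(\alpha)\beta+\ell(\beta)\alpha$ to $\Gamma(\alpha,\beta)$, for a one-form $\ell$, preserves (3) and changes $\operatorname{tr}\Gamma(\alpha,\cdot)$ by $(p+1)\ell(\alpha)$. So we may assume that this trace is zero. The torsion-free connection $\nabla_\alpha\beta=D_\alpha\beta+\Gamma(\alpha,\beta)$ then has $\operatorname{tr}R=0$.

Equation (3) says that the covariant Hessian of $g(\cdot,u)$ vanishes on the tangent spaces of its level sets. Thus every constraint surface is totally geodesic. In particular, $R(\beta,\alpha)\alpha\perp G(u)$ whenever $\alpha,\beta\perp G(u)$. By Lemma 3.6, for an open set of pairs, $\operatorname{span}(\alpha,\beta)$ is an intersection of such hyperplanes $G(u)^\perp$. So Lemma 3.8 applies, and the patch is linear wherever $G\ne0$.

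**Case 2: $\dim\mathcal T\le2$ everywhere.** Work near a point with $G_p\ne0$ and $\dim\mathcal T=2$. For fixed $\bar\theta$, consider the map
$$J(x)=\big(\chi,\ \nabla_{\bar\theta}\chi\big)(\bar\theta,x).$$
Use $(u,\theta_p)$ as coordinates for $x$, through $t=g(\theta,u)$. Then $J=(\theta_p,-G_1/G_p,\dots,-G_{p-1}/G_p)$. So $J$ has constant rank $2$, and each fiber consists of points of one boundary at which the vectors $G$ are proportional.

We claim that $D^2_{\bar\theta}\chi$ is constant along these fibers. Let $u$ belong to the dense set of first entries of good $(p-1)$-tuples, and suppose that $G(\tilde u)=\lambda G(u)$. Keeping $u$ fixed and moving the other entries, we obtain a basis of $v^\perp$ for every $v$ in a nonempty open subset of $G(u)^\perp$. The point $\tilde u$ is a regular zero of almost every such $v$, because $\dim\mathcal T(\tilde u)=2$. Lemma 3.5 gives $Q(\tilde u,v)=\lambda Q(u,v)$, first for these $v$ and hence on all of $G(u)^\perp$.

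Differentiating $g(\bar\theta,\chi,u)=t$ twice shows that $D^2\chi[\bar v,\bar v]=-Q(u,v)/G_p(u)$, where $v=(\bar v,D\chi[\bar v])\perp G(u)$. This proves the claim on a dense set of fibers.

Let $\mathcal R(\bar\theta,x)$ be the two-dimensional span of the covectors $d_x\chi$ and $d_x\partial_{\theta_i}\chi$. By the claim and continuity, it contains every $d_x\partial_{\theta_i}\partial_{\theta_j}\chi$. So the $\bar\theta$-derivatives of its spanning vectors stay inside it, and $\mathcal R$ does not depend on $\bar\theta$. The maps $J$ therefore all have the same local fibers, namely those of a submersion $\pi$ to $\mathbb R^2$. Hence $\chi$ depends on $x$ only through $\pi(x)$, and (1) shows that the patch is planar. ∎

### 3.3 Tightness of the Classification

Both alternatives give short certificates. The proof is in Appendix A.3.

**Proposition 3.9 (Converse).** *Suppose that a patch with $r$ parameters is linear at a point. Then on suitable neighborhoods of the parameter and of the input, the class of functions $\operatorname{sign}(g(\theta,u)-t)$ has $s_0\le r+1$. If the patch is planar at a point, the same conclusion holds at a dense set of nearby patch points.*

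**Remark 3.10.** Short arcs of unit circles in $\mathbb R^2$ form a planar patch that is nowhere linear, by an argument going back to Lie. Suppose that the arcs $t=t(u)$ were linear in $\phi=(\phi_0,\phi_1,\phi_2)$. Then $\det[\phi,\phi',\phi'']=0$ along each of them. At a fixed input, this equates $t''\det[\phi,\phi_u,\phi_t]$ with a cubic polynomial in $t'$. The last determinant is nonzero, because arcs through a common point have different tangents. But unit circles satisfy $|t''|=(1+t'^2)^{3/2}$, which is not a polynomial in $t'$.

## 4 Linearity of Tame Classes

Theorem 3.3 needs a chart, and the given parametrization of a model is rarely one. For example, very different weights of a network can produce almost the same classifier. Tameness repairs this, as we prove in Appendix A.4.

**Lemma 4.1 (Charts Are Dense).** *Let $\mathcal H$ be tame with $q$ parameters. There is a number $M$ such that every nonempty open subset of $\mathcal H$ contains a chart over a ball $U\subseteq\mathbb R^r$, $r\le q$, with the following structure.*

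1. *There are at most $M$ walls in $U\times\mathbb R^n$. Each is the graph of an analytic function expressing one input coordinate in terms of $\theta$ and the others, and each has connected fibers over $U$.*
2. *There is a closed definable set $E\subseteq U\times\mathbb R^n$ whose fibers $E_\theta$ have dimension at most $n-2$.*
3. *Each point outside $E$ is either a patch point of a patch contained in a wall, or has a neighborhood on which $h_\theta(x)$ is constant off the walls.*

**Theorem 4.2 (Bounded Certificates Force Linearity).** *Let $\mathcal H$ be a tame class with $q$ parameters and bounded certificates. Then every hypothesis in some dense subset of $\mathcal H$ lies in a chart that is linear with at most $q$ weights, or planar, at almost every point of the decision boundary of that hypothesis.*

*Proof.* Take a chart from Lemma 4.1 inside any given open set, and cover its patch points by countably many patches. Theorem 3.3 excludes a nowhere dense set of parameters for each patch. By Baire's theorem, some $\theta\in U$ avoids all these sets. Outside $E_\theta$, the decision boundary of $h_\theta$ consists of patch points. ∎

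**Remark 4.3.** A theorem of this generality has to be local. Axis-parallel boxes have bounded certificates, and each facet needs its own feature map. Also, $s_0(\mathcal H_1\cup\mathcal H_2)\le s_0(\mathcal H_1)+s_0(\mathcal H_2)$, so different regions of a class can use unrelated features. In the other direction, local linearity does not by itself bound the certificates of the whole class, as ReLU networks will show.

## 5 Affine-Invariant Classes and Neural Networks

Call $\mathcal H$ *affine-invariant* if $h\circ T\in\mathcal H$ for every $h\in\mathcal H$ and every invertible affine map $T$. Any model that begins with an unrestricted affine layer has this property. The symmetry identifies the features of Theorem 4.2, and gives conclusions about every hypothesis.

**Example 5.1 (Polynomials and Ellipsoids).** Signs of polynomials of degree at most $k$ form an affine-invariant class with bounded certificates. So do the ellipsoids $\{x^\top Ax+\langle a,x\rangle+c\le0\}$ with $A\succ0$ and $\operatorname{tr}A=1$. They are linear classifiers whose weights range over a convex set of dimension $n(n+3)/2$.

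**Theorem 5.2 (Global Converse).** *Let $n\ge3$, and let $\mathcal H$ be a tame, affine-invariant class on $\mathbb R^n$ with $q$ parameters and bounded certificates.*

*(a) Let $k$ be the largest integer with $\binom{n+k}{k}\le q+1$. The decision boundary of every $h\in\mathcal H$ lies in the union of the zero sets of a bounded number of nonzero polynomials of degree at most $k$.*

*(b) Suppose that every decision boundary lies in a finite union of hyperplanes, which by (a) is automatic when $q<n(n+3)/2$. Then every $h\in\mathcal H$ agrees almost everywhere with a halfspace or a constant.*

Ellipsoids show that the threshold in (b) is sharp. We first determine the features.

**Lemma 5.3.** *Under the assumptions of Theorem 5.2, every patch of a chart contains an open piece on which each boundary lies in the zero set of a nonzero polynomial of degree at most $k$.*

*Proof.* Reduce the patch to its rank $p$, as in Section 3.1. Let $\xi$ be an affine vector field with flow $T_\tau$. For small $\tau$, the hypothesis $h_\theta\circ T_\tau$ is close to $h_\theta$, so it equals some $h_{\theta(\tau)}$ almost everywhere. The heights of the boundary over $p$ suitable points are local coordinates for $\theta$, so $\theta(\tau)$ is analytic in $(\theta,\tau)$. Put $f=g-t$ and differentiate at $\tau=0$. This gives an analytic vector field $A$ with
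$$\xi f=\langle A(\theta),\nabla_\theta f\rangle\quad\text{on }\{f=0\}.\tag{4}$$

Take $\xi=\ell(u)\partial_t$ with $\ell$ affine. Then (4) shows that every affine function of $u$ is a linear combination of the coordinates of $G$. Hence $\dim\mathcal T\ge n\ge3$, and Case 1 of Theorem 3.3 applies.

Identity (4) survives a change of parameters and multiplication of $f$ by a positive function. So near some boundary point, which we take as the origin, we may assume that $f=\phi_0+\langle w,\bar\phi\rangle$, where $\bar\phi=(\phi_1,\dots,\phi_p)\neq0$. Let $V=\operatorname{span}(\phi_0,\dots,\phi_p)$.

*The symmetries act on $V$.* By Lemma 3.6, for each $w$ and an open set of directions $e$, there are boundary points $x^{(i)}$ with the $\bar\phi(x^{(i)})$ spanning $e^\perp$. They remain on the boundary for the weights $w+se$. By (4), each $\langle A(w+se),\bar\phi(x^{(i)})\rangle$ is affine in $s$, so $D^2A(w)[e,e]\in\mathbb Re$. Lemma 3.7 gives $A(w)=B(w)+c(w)w$, with $B$ affine and $c$ linear.

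For $x$ near the origin, the expression $\xi f-\langle B(w),\bar\phi\rangle+c(w)\phi_0$ is thus affine in $w$ and vanishes where $f$ does. So it equals $-\lambda_\xi(x)f$ for an analytic function $\lambda_\xi$. Comparing coefficients gives
$$(\xi+\lambda_\xi)V\subseteq V.$$

*Removing the multipliers.* If multiplication by an analytic function preserves $V$, then by Cayley–Hamilton the function is constant. If the multiplication also has trace zero on $V$, the function is zero.

Write $\lambda_i$ for $\lambda_{\partial_i}$, and add constants so that each $\partial_i+\lambda_i$ has trace zero. The commutator of two of these operators is multiplication by $\partial_i\lambda_j-\partial_j\lambda_i$, which therefore vanishes. So $\lambda_i=\partial_i\nu$ for some function $\nu$. After replacing $V$ by $e^\nu V$, which changes no zero set, each $\partial_i$ preserves $V$ and has trace zero.

For $\xi=x_i\partial_j$ we have $[\partial_l,\xi+\lambda_\xi]=\delta_{il}\partial_j+\partial_l\lambda_\xi$. The same reasoning gives $\partial_l\lambda_\xi=0$. Hence every $x_i\partial_j$ also preserves $V$.

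*Identifying $V$.* The operator $\sum_i x_i\partial_i$ satisfies a polynomial equation on $V$. So only finitely many degrees occur in the Taylor series of members of $V$, and $V$ is spanned by homogeneous polynomials. Let $k'$ be the top degree. From a nonzero form of degree $k'$, the operators $x_1\partial_j$ produce $x_1^{k'}$. From that, the operators $x_j\partial_1$ and $\partial_1$ produce every monomial of degree at most $k'$. Thus $\binom{n+k'}{k'}=\dim V\le p+1\le q+1$, and $k'\le k$. ∎

*Proof of Theorem 5.2.* We prove (a), and then prove (b) in two steps.

**Algebraic boundaries.** Take a chart from Lemma 4.1 and treat its walls in turn. If a wall contains a patch, Lemma 5.3 lets us shrink $U$ so that an open piece of each of its fibers lies in the zero set of a nonzero polynomial of degree at most $k$. The fibers are connected and analytic, so each lies in that zero set entirely.

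For the remaining $\theta$, the hypothesis $h_\theta$ is locally constant, up to null sets, away from $E_\theta$ and at most $M$ such zero sets. Since $E_\theta$ disconnects nothing, the decision boundary lies in the zero sets.

So (a) holds for a dense set of hypotheses. It passes to limits. Indeed, normalize the polynomials and take a convergent subsequence. On a closed ball that avoids the limiting zero sets, the approximating hypotheses are eventually constant almost everywhere, and so is their limit.

**No corners.** Now assume that all boundaries are piecewise linear, and take a chart as above. The walls that contain patches lie in hyperplanes depending analytically on $\theta$, and $h_\theta$ is constant almost everywhere on each region of their arrangement. Shrink $U$ so that every intersection of these hyperplanes has constant dimension.

Fix $\theta$ and a point in the relative interior of a face of codimension two. Near that point, $h_\theta$ is a *fan*: in affine coordinates centered there, it equals $K(x_1,x_2)$, where $K$ colors finitely many angular sectors of the plane. On a fixed ball around the point, every nearby $h_{\theta'}$ is also a fan, with a nearby axis. We claim that $K$ is a constant or a half-plane.

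Suppose not. Then $K$ has a maximal monochromatic sector of angle less than $\pi$, starting at some angle $\omega$. If the color just before the angle $\omega+\pi$ is the color of this sector, take the half-plane of angles $(\omega,\omega+\pi)$. Otherwise rotate that half-plane slightly backwards. In both cases we get an open half-plane that contains both colors and has the same color $y$ along its two edges. Choose coordinates in which it is $\{x_2>0\}$.

Apply to $h_\theta$ the shears $x_1\mapsto x_1+\tau_jx_3$, for small distinct $\tau_1,\dots,\tau_N$. Near the origin this gives the hypotheses $K(x_1+\tau_jx_3,x_2)$. Their vote is a nearby fan, and its trace on $\{x_3=0\}$ is $K$, because they all agree there. Since $K$ has two non-collinear boundary rays, it determines its apex. So the vote has the form
$$K(x_1+\alpha x_3,\ x_2+\beta x_3).$$
All these functions are invariant under positive scaling, so the voting relation between them extends to the whole space.

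Choose $\sigma\in\{-1,+1\}$ with $\beta\sigma\ge0$. Let $x_3$ be near $\sigma$, and let $x_2>0$ be small. For every $x_1$, at most one of the labels $K(x_1+\tau_jx_3,x_2)$ differs from $y$, so the vote must be $y$. But $x_2+\beta x_3>0$, so the vote takes both colors as $x_1$ varies. This contradiction proves the claim.

It follows that a hyperplane across which the label changes somewhere separates the labels along all of its facets, and that two such hyperplanes are parallel. So $h_\theta=\psi(\langle a,x\rangle)$ for a step function $\psi$ with at most $M$ jumps. This form is preserved under limits, so every member of $\overline{\mathcal H}$ has it.

**Only one jump.** Suppose that some hypothesis has at least two jumps. By invariance we may take it to be $\psi(x_1)$, where the last two jumps are at $0<c_1<c_2$ and all others are negative. Put $y=\psi(0)=\psi(+\infty)$, and fix $L>c_2/c_1$. Consider the hypotheses $\psi(x_1+L^jx_2)$ for $1\le j\le N$. Their vote is a step function of one linear form, with trace $\psi(x_1)$ on $\{x_2=0\}$. So it equals $\psi(x_1+\tau x_2)$ for some $\tau$.

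For small $x_2>0$ and $c_1-Lx_2<x_1<c_1$, all voters give the label $-y$. This forces $\tau>0$. On the other hand, for $x_1$ near $0$ and any $x_2>0$, at most one of the numbers $x_1+L^jx_2$ lies in $[c_1,c_2]$. So the vote equals $y$ almost everywhere on this region. That is impossible when $\tau>0$. ∎

**Corollary 5.4 (Neural Networks).** *Consider the sign of a fully connected network of any fixed architecture on $\mathbb R^n$, $n\ge3$, with unrestricted weights and biases and definable activations. Its hollow star number is infinite in each of the following cases.*

1. *Some choice of weights gives a boundary contained in no algebraic hypersurface.*
2. *The activations are piecewise linear, and some choice of weights gives neither a halfspace nor a constant, up to null sets.*
3. *There are fewer than $n(n+3)/2$ weights and biases, and some choice of them gives neither a halfspace nor a constant, up to null sets.*

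*In the first case, the same is true of every tame affine-invariant class that contains the network.*

*Proof.* All these classes are tame and affine-invariant, so Theorem 5.2 applies. ∎

Two hidden tanh units suffice for the first case. The boundary $\tanh x_1=2\tanh x_2$ approaches its asymptote exponentially fast, which a nonconstant algebraic function cannot do.

**Remark 5.5.** More data does not help these models. When $s_0=\infty$, the construction in [BHPS25, Theorem 4.1] gives, for arbitrarily large $m$, a distribution and a certifiable test point whose $b$-robust certificates all have at least $(b+1)m$ points. This holds however large the sample is and however it is reweighted. Moreover, by [BHMZ20, Theorem 10], proper learning requires $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ samples along a sequence $\varepsilon\to0$. So the conclusions of Theorems 4.2 and 5.2 remain valid if bounded certificates are replaced by proper learnability from $O(1/\varepsilon)$ samples.

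## 6 Discussion

We have shown that the convexity behind Carathéodory's theorem is, apart from a two-dimensional exception, the only local mechanism by which a tame model can have bounded certificates. Among affine-invariant models on $\mathbb R^n$, $n\ge3$, with fewer parameters than a quadric, short proofs characterize halfspaces. These results are worst-case over data sets. They indicate that short example-based proofs for nonlinear models will have to rely on assumptions about the data, or on a weaker notion of proof.

Two questions remain.

**Open Question 6.1.** Which ways of assembling linear and planar patches keep the hollow star number of the whole class finite?

**Open Question 6.2.** Is a tanh network with two hidden units contained in any class, tame or not, that has finite VC dimension and bounded certificates?

## A Supplementary Proofs

### A.1 Proof of Lemma 3.7

A polynomial map $P$ with $e\wedge P(e)=0$ has the form $c(e)e$ for a polynomial $c$, because $e_2P_1=e_1P_2$ forces $e_1$ to divide $P_1$.

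The identity $e\wedge D^{j+1}A(z)[e,\dots,e]=0$ is polynomial in $e$, so it holds for all $z$ and $e$. Put $S=D^{j+2}A(z)$. Differentiating in $z$ gives $S[e,\dots,e,e']\in\mathbb Re$ for all $e\neq0$ and all $e'$. In particular, $S[e,\dots,e]=c'(e)e$ for a polynomial $c'$.

Differentiating this last identity in the direction $e'$ shows that $c'(e)e'\in\mathbb Re$. Since $m\ge2$, we get $c'=0$, and hence $S=0$. So $A$ is a polynomial map of degree at most $j+1$, and its part of degree $j+1$ is parallel to $z$. ∎

### A.2 Proof of Lemma 3.8

The condition $\alpha\wedge\beta\wedge R(\beta,\alpha)\alpha=0$ is polynomial, so it holds for all pairs. Let $\operatorname{Ric}(\beta,\gamma)=\operatorname{tr}(\alpha\mapsto R(\alpha,\beta)\gamma)$. It is symmetric, by the first Bianchi identity and $\operatorname{tr}R=0$. Put $P=\operatorname{Ric}/(p-1)$ and
$$\mathcal W(\alpha,\beta)\gamma=R(\alpha,\beta)\gamma-P(\beta,\gamma)\alpha+P(\alpha,\gamma)\beta.$$
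All traces of $\mathcal W$ vanish, and it satisfies the first Bianchi identity.

**The tensor $\mathcal W$ is zero.** Fix $\alpha\ne0$. The map $\beta\mapsto\mathcal W(\beta,\alpha)\alpha$ kills $\alpha$. It induces on $\mathbb R^p/\mathbb R\alpha$ a traceless map for which every nonzero vector is an eigenvector, so the induced map is zero. Thus $\mathcal W(\beta,\alpha)\alpha=\ell(\beta,\alpha)\alpha$ with $\ell$ bilinear. Polarizing,
$$\mathcal W(\beta,\alpha)\gamma+\mathcal W(\beta,\gamma)\alpha=\ell(\beta,\alpha)\gamma+\ell(\beta,\gamma)\alpha.$$
The trace in $\gamma$ gives $0=(p+1)\ell(\beta,\alpha)$. So $\mathcal W$ is alternating in all three arguments, and the Bianchi identity gives $\mathcal W=0$.

Now apply the second Bianchi identity to independent vectors $\alpha,\beta,\delta$, which exist because $p\ge3$. Reading off the coefficient of $\delta$ gives
$$(\nabla_\alpha P)(\beta,\cdot)=(\nabla_\beta P)(\alpha,\cdot).\tag{5}$$

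**Constructing the coordinates.** On pairs consisting of a function $\psi$ and a one-form $\omega$, define the connection
$$\mathcal D_\alpha(\psi,\omega)=\big(d\psi(\alpha)-\omega(\alpha),\ \nabla_\alpha\omega+\psi P(\alpha,\cdot)\big).$$
The first component of its curvature vanishes, because $\nabla$ is torsion-free and $P$ is symmetric. The second component is
$$-\omega\big(\mathcal W(\alpha,\beta)\,\cdot\big)+\psi\big[(\nabla_\alpha P)(\beta,\cdot)-(\nabla_\beta P)(\alpha,\cdot)\big],$$
which vanishes by (5). So $\mathcal D$ is flat. Hence the equation $\nabla d\psi+\psi P=0$ has a $(p+1)$-dimensional space of analytic solutions, and the value and differential of a solution can be prescribed at any point.

Choose a basis $\psi_0,\dots,\psi_p$ such that, at the given point, $\psi_0=1$ while $\psi_1,\dots,\psi_p$ vanish and have independent differentials. Then the functions $w_i=\psi_i/\psi_0$ are local coordinates.

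Let $Z$ be a totally geodesic hypersurface and $\theta\in Z$. Take a nonzero solution $\psi$ that vanishes at $\theta$ and whose differential annihilates $T_\theta Z$. Along a geodesic $\gamma$ from $\theta$ tangent to $Z$, it satisfies $\psi''=-P(\dot\gamma,\dot\gamma)\psi$ with zero initial data, so it vanishes. These geodesics fill a neighborhood of $\theta$ in $Z$. Since $\psi/\psi_0$ is an affine function of $w$, this neighborhood lies in a hyperplane. ∎

### A.3 Proof of Proposition 3.9

In the linear case, choose the parameter neighborhood so that its image under $w$ is a ball. Each labeled example then cuts out a convex subset of $\mathbb R^p$, and Helly's theorem gives $s_0\le p+1$.

In the planar case we follow the classical alternation argument [Mot49]. We may assume that $n=2$ and that the patch has been reduced to its rank $p\ge1$. The coordinates of $G$ are independent analytic functions of one variable, so their Wronskian is nonzero at a dense set of points.

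Near such a point, consider any average $\bar G$ of $G$ along a segment of parameters. Taking divided differences shows that $\det[\bar G(u_1),\dots,\bar G(u_p)]$ has one fixed nonzero sign for all $u_1<\dots<u_p$. So a minimal linear dependence among values of $\bar G$ involves either one repeated point, or $p+1$ points with alternating signs. In particular, its signs do not depend on the segment.

Let the parameter set be a small compact box $K$ in the coordinates $g(\cdot,z_1),\dots,g(\cdot,z_p)$, for fixed distinct points $z_i$. Take a minimal unrealizable sample. After slightly tightening its strict inequalities, we get a minimal infeasible system $f_i\le0$ on $K$, where $f_i=\pm(g(\cdot,u_i)-t_i)$.

Let $\theta$ minimize $\max_if_i$ over $K$. The minimum is positive. Since there is no descent direction, zero lies in the convex hull of the gradients of the maximal $f_i$ and of the tight constraints of $K$. By Carathéodory's theorem, at most $p+1$ of these gradients have a minimal dependence with positive coefficients. At least one belongs to some $f_i$, because the tight constraints of $K$ have independent gradients.

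Suppose that $\theta'\in K$ satisfied the selected inequalities $f_i\le0$. Then from $\theta$ to $\theta'$ all the selected functions would weakly decrease, and one would strictly decrease. But their averaged gradients along this segment also have a dependence with positive coefficients, a contradiction. So the sample has at most $p+1\le r+1$ points. ∎

### A.4 Proof of Lemma 4.1

Two hypotheses agree almost everywhere exactly when they differ on a set with empty interior, which is a definable relation. By passing to representatives, we may assume that distinct parameters give hypotheses at positive distance.

Take an analytic cell decomposition of $\Theta\times\mathbb R^n$ compatible with the labels, and let $M$ be its number of cells. It induces a partition of $\Theta$ into cells. On each such cell $C$, the map $\theta\mapsto h_\theta$ is continuous. Indeed, for almost every $x$, the point $(\theta,x)$ lies in a cell that is open in $C\times\mathbb R^n$.

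Let $O\subseteq\mathcal H$ be open and nonempty, and identify it with its set of parameters. Let $\Theta'$ be the union of the parameter cells that meet $O$, and let $C$ be one of largest dimension $r$. We regard $C$ as an open subset of $\mathbb R^r$.

**The walls.** The walls are the cells of codimension one in $C\times\mathbb R^n$. Let $E$ be the closure of the union of all cells of higher codimension and all sets $\overline Z\setminus Z$, for walls $Z$. Then $\dim E\le r+n-2$. So there is a ball $U\subseteq C\cap O$ over which all fibers of $E$ have dimension at most $n-2$.

Near a point of a wall outside $E$, each side of the wall lies in a single open cell. Either the two labels differ, which gives a patch, or they agree. This proves properties 1–3. It remains to shrink $U$ to a chart. If $r=0$, then $\Theta'$ is finite and there is nothing to prove.

**The boundary sees every parameter.** We claim that over some $\theta\in U$ there are $r$ patch points, in patches $g_1,\dots,g_r$, whose gradients $\nabla_\theta g_i(\theta,u_i)$ are independent.

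Otherwise take a largest independent collection, and a short nonconstant definable analytic arc $\gamma$ in a common level set of the functions $g_i(\cdot,u_i)$. By maximality, every patch is stationary along $\gamma$. So the inputs $x$ for which some $(\gamma(s),x)$ is a patch point lie in countably many hypersurfaces. Those for which some $(\gamma(s),x)$ lies in $E$ form a set of dimension at most $n-1$. For every other $x$, the constant label in property 3 is locally constant in $s$. Hence all points of $\gamma$ give the same hypothesis almost everywhere, a contradiction.

**Nearby hypotheses have nearby parameters.** Let $\mathbf u=(u_1,\dots,u_r)$ vary. By the claim,
$$\Phi(\mathbf u,\theta)=\big(\mathbf u,\ g_1(\theta,u_1),\dots,g_r(\theta,u_r)\big)\in\mathbb R^{nr}$$
is a local diffeomorphism. Let $Y$ be the definable set of triples $(\mathbf u,\mathbf t,\theta')$ with $\theta'\in\Theta'$ such that, for each $i$, the function $h_{\theta'}(u_i,\cdot)$ is discontinuous at $t_i$. Here the $i$-th line is read in the coordinates of the $i$-th patch. For fixed $(\mathbf u,\theta')$ there are finitely many such $\mathbf t$, so $\dim Y\le(n-1)r+r=nr$.

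Decompose $Y$ into cells, compatibly with the cells of $\Theta'$. By the dimension bound, over each open cell $\Omega\subseteq\mathbb R^{nr}$ of the induced decomposition, $Y$ is a finite union of graphs of continuous maps, each taking values in a single cell of $\Theta'$. The open cells have dense union. So after shrinking $U$ we have $\Phi(B\times U)\subseteq\Omega$ for one such $\Omega$ and some ball $B$.

Now let $\theta\in U$ and suppose that $h_{\theta_j}\to h_\theta$. Eventually $\theta_j\in O\subseteq\Theta'$. Along a subsequence the convergence holds almost everywhere. By Fubini's theorem, there is $\mathbf u\in B$ for which it holds almost everywhere on each of the $r$ lines. On the $i$-th line, $h_{\theta_j}$ must then have a discontinuity tending to $g_i(\theta,u_i)$.

This gives points $(\mathbf u,\mathbf t_j,\theta_j)\in Y$ with $(\mathbf u,\mathbf t_j)\to\Phi(\mathbf u,\theta)\in\Omega$. Along a further subsequence they lie on one graph, so $\theta_j$ converges, within a single cell, to some $\theta''$. Continuity on that cell gives $h_{\theta''}=h_\theta$ almost everywhere, so $\theta''=\theta$ and the cell is $C$.

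The argument applies to every subsequence. Hence $\theta_j\in U$ eventually and $\theta_j\to\theta$, which shows that $U$ is a chart. ∎
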